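# Minimax Estimation under Non-negative Contamination with a Minimum Amplitude

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sided Huber estimator used in calcium imaging was derived for a model in which a contaminated sample has its normal noise replaced by a value of at least $\alpha$. We ask what the minimum amplitude $\alpha$ is worth when the contaminant is instead added to the normal noise. For unit noise variance, a fixed contamination level in $(0,1)$ and a fixed $\alpha>0$, we show that the minimax error of location estimation, truncated at 1, is
$$\exp\{-(c_*+o(1))\sqrt{\alpha}\,(\log n)^{3/4}\}.$$
The universal constant $c_*\in(1.03,1.12)$ is characterized by an obstacle problem in the half-plane. A single estimator attains this rate without knowing $\alpha$ or the contamination level. For regression with $p$ coefficients and sample-dependent contamination, the formula with $\log(n/p)$ in place of $\log n$ bounds the truncated prediction error for every design, and it is sharp for designs with balanced leverages. Finally, even when the contamination level is known, the best location estimator that is monotone in the data has error $\exp\{-(\sqrt2+o(1))\alpha\sqrt{\log n}\}$. Hence no convex M-estimator with non-random tuning attains the optimal rate.

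## 1 Introduction

Neuropil and unmodeled cells contaminate a calcium imaging movie in one direction only, since they contribute light. Inan, Erdogdu and Schnitzer [6] built a robust estimator on this fact. In their model the noise is standard normal with probability $1-\epsilon$, and is otherwise drawn from an arbitrary distribution on $[\alpha,\infty)$. Following Huber [5], they show that a one-sided Huber loss is unbiased and has minimax asymptotic variance when $\alpha$ equals its threshold $\kappa$. They attach little further importance to the value of $\alpha$.

However, a contaminated pixel still carries the photon noise of the background. If a contaminant of amplitude at least $\alpha$ is added to that noise, the observation can fall anywhere, and no threshold separates it from clean data. It is then unclear whether a minimum amplitude helps at all, and whether a convex loss can make use of it.

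Earlier work treats the cases on either side of this question. For non-negative shifts with no minimum amplitude, Carpentier, Delattre, Roquain and Verzelen [2] obtain the minimax rate $(\log n)^{-3/2}$ at a fixed contamination level. For shifts of both signs, Kotekal and Gao [7] obtain $(\log n)^{-1/2}$. Nguyen, Le, Bariletto and Ho [8] recently showed that an isolated atom of a Gaussian mixture can be located at the rate $\exp\{-\Theta(\log n/\log\log n)\}$. They require a mixing distribution on a fixed compact set, which excludes gross contamination. In regression with Gaussian design and arbitrary response contamination, Diakonikolas, Gao, Kane, Pensia and Xie [3] obtain the rate $(\log(n/p))^{-1/2}$. Among these results, the best guarantee that covers our location problem is $(\log n)^{-3/2}$.

In this work we determine the minimax error under unbounded non-negative contamination with a minimum amplitude, including the leading constant in its exponent. Any fixed $\alpha>0$ makes the error smaller than every power of $1/\log n$, but no fixed $\alpha$ gives a power of $1/n$. We extend the result to regression, the step that estimates traces from cell images. We also find the best rate of monotone location estimators, a class that contains the one-sided Huber estimator for every $\kappa$.

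The exponent $3/4$ arises as follows. The data determine the Laplace transform of the contamination accurately on a half-disc of radius $R=\sqrt{\log n}$. Non-negativity makes the transform bounded on the right half-plane. Together these facts force the difference of two candidate transforms to be dominated, far from the origin, by $|e^{-AR^3/z}|$ for a constant $A$. Dividing out this factor amounts to convolving with a Bessel kernel of size about $e^{2\sqrt{AR^3h}}$ at distance $h$. The minimum amplitude lets us go out to $h=\alpha$ before meeting any contamination.

## 2 Estimation under Additive Non-negative Contamination

We begin with location estimation and then pass to regression. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\delta_t$ is the point mass at $t$.

### 2.1 Noise Model & Risk

We observe
$$y_i=\beta^*+g_i+h_i,\qquad g_i\sim\mathcal N(0,1),\quad h_i\sim\mu,\qquad i=1,\dots,n, \tag{1}$$
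with all variables independent. The unknown law $\mu$ belongs to
$$\mathcal M=\{\text{probability measures on }\{0\}\cup[\alpha,\infty)\text{ with }\mu(\{0\})\ge1-\epsilon\}.$$
We write $\mathcal M^=$ for the subclass with $\mu(\{0\})=1-\epsilon$, which corresponds to a known contamination level. The risk of an estimator over $\mathcal M$, and likewise over $\mathcal M^=$, is
$$\mathcal R(\hat\beta,\mathcal M)=\sup_{\beta^*\in\mathbb R,\ \mu\in\mathcal M}\mathbb E\min(1,|\hat\beta-\beta^*|).$$

Put $L=\log(n/p)$, where $p=1$ for location. The level $\epsilon\in(0,1)$ is fixed. The amplitude $\alpha$ may be any positive constant, or may vary with $n$ subject to
$$L\to\infty,\qquad \log L\ll\sqrt\alpha\,L^{3/4}\ll L. \tag{2}$$
Here $a\ll b$ means $a/b\to0$.

### 2.2 The Floor Estimator and its Asymptotic Minimax Optimality

We estimate $\beta^*$ by the highest baseline from which non-negative sources and normal noise could have produced the data. Taking the extreme value of a functional over a confidence neighborhood is a classical device [4], and [2] also inverts one-sided tests. Set
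$$\lambda=2+\sqrt{10p(L+2)}.$$

**Definition 1** (*Floor estimator*). *Let $N(t)=\#\{i:y_i\le t\}$. Call $b$ feasible if some probability measure $\mu'$ on $[b,\infty)$ satisfies*
$$\sup_t\left|\sqrt{N(t)}-\sqrt{n\,(\mu'*\Phi)(t)}\right|\le\lambda .$$
*The floor estimator $\hat\beta_{\rm fl}$ is the supremum of the feasible values, or 0 if that supremum is not finite.*

The definition involves neither $\epsilon$ nor $\alpha$. For each $b$, feasibility is a system of linear inequalities in $\mu'$.

To define the constant, let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. Let $v$ be the infimum of all non-negative superharmonic functions on $\mathbb H$ that lie above the obstacle
$$q(z)=\tfrac12(1-|z|^2)_+ .$$
Set
$$A=\lim_{x\to+\infty}x\,v(x),\qquad c_*=2\sqrt A. \tag{3}$$
Lemma A.1 shows that the limit exists and that $5/(6\pi)\le A\le5/16$. Hence $1.03<c_*<1.12$.

**Proposition 2.1.** *Fix $\epsilon\in(0,1)$ and assume (2). In model (1),*
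$$\mathcal R(\hat\beta_{\rm fl},\mathcal M)\le e^{-(c_*-o(1))\sqrt\alpha\,(\log n)^{3/4}},\qquad \inf_{\hat\beta}\mathcal R(\hat\beta,\mathcal M^=)\ge e^{-(c_*+o(1))\sqrt\alpha\,(\log n)^{3/4}}.$$
*The infimum is over all estimators, including those that use $\epsilon$ and $\alpha$.*

The proof is in the supplementary material. The leading term of the exponent does not depend on $\epsilon$, even when most samples are contaminated.

Condition (2) covers essentially the whole passage from logarithmic to polynomial accuracy. Up to an iterated logarithm, its lower end is $\alpha\approx(\log n)^{-3/2}$, where $\alpha$ is comparable to the error rate of [2]. Its upper end is $\alpha\approx\sqrt{\log n}$.

In fact, *the minimax error is $O(n^{-c})$ for some $c>0$ if and only if $\liminf\alpha/\sqrt{\log n}>0$.* To see this, note that the classes shrink as $\alpha$ grows. If $\alpha=o(\sqrt L)$ along a subsequence, enlarge $\alpha$ if necessary to satisfy (2) and apply the lower bound. Conversely, suppose $\alpha\ge a\sqrt L$ for some $a>0$, and that along a subsequence the risk exceeds $e^{-\eta_nL}$ with $\eta_n\to0$. This contradicts the upper bound at a smaller amplitude $\alpha'$ satisfying (2) and $\sqrt{\alpha'}L^{3/4}\gg\eta_nL$.

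### 2.3 Extension to Regression

For a fixed design $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]^T\in\mathbb R^{n\times p}$, we now observe
$$y_i=\langle\mathbf x_i,\beta^*\rangle+g_i+h_i,\qquad h_i\sim\mu_i\in\mathcal M, \tag{4}$$
again with all variables independent. The laws $\mu_i$ may differ, as they would for a spatially localized contaminant. We measure error by
$$d(b,\beta)=d_+(b,\beta)+d_+(\beta,b),\qquad d_+(b,\beta)=\frac1n\sum_i\min\big(1,\langle\mathbf x_i,b-\beta\rangle_+\big).$$
The risk $\mathcal R_{\mathbf X}$ is the supremum of $\mathbb E\,d(\hat\beta,\beta^*)$ over $\beta^*$ and $\mu_1,\dots,\mu_n$.

Let $\mathcal E$ be the family of sets
$$E=\{(\mathbf x,y):\langle\mathbf x,a\rangle\ge s,\ \ y\le\langle\mathbf x,a'\rangle+t\},\qquad a,a'\in\mathbb R^p,\quad s,t\in\mathbb R,$$
and let $N(E)$ count the data points in $E$. Call $b$ *feasible* if there are probability measures $\mu_i'$ on $[\langle\mathbf x_i,b\rangle,\infty)$ such that
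$$\sup_{E\in\mathcal E}\left|\sqrt{N(E)}-\sqrt{\mathbb E'N(E)}\right|\le\lambda,$$
where $\mathbb E'$ is expectation under $y_i\sim\mu_i'*\phi$.

The floor estimator is now a feasible point that minimizes $\sup_{b\text{ feasible}}d_+(b,\cdot)$ over feasible points, to within $p/n$. It is 0 if no point is feasible. If the selection is not measurable, its risk is read as an outer expectation.

**Proposition 2.2.** *Fix $\epsilon\in(0,1)$ and assume (2), with $L=\log(n/p)$. In model (4), uniformly over all designs,*
$$\mathcal R_{\mathbf X}(\hat\beta_{\rm fl},\mathcal M)\le e^{-(c_*-o(1))\sqrt\alpha\,L^{3/4}}.$$
*If $\mathbf X$ has rank $p$ and $\max_i\mathbf x_i^T(\mathbf X^T\mathbf X)^{-1}\mathbf x_i\le L^2p/n$, then also*
$$\inf_{\hat\beta}\mathcal R_{\mathbf X}(\hat\beta,\mathcal M^=)\ge e^{-(c_*+o(1))\sqrt\alpha\,L^{3/4}}.$$

We prove this together with Proposition 2.1. The leverage condition holds, for example, when the field of view is divided into $p$ flat cell images of equal size.

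## 3 The Cost of a Convex Loss

Call a location estimator *monotone* if it is non-decreasing in each $y_i$. Sample quantiles are monotone. So is the M-estimator $\sup\{b:\sum_i\psi(y_i-b)>0\}$ for every non-decreasing $\psi$, that is, for every convex loss. This covers the one-sided Huber estimator with any threshold and any additive bias correction chosen as functions of $(n,\epsilon,\alpha)$. It need not cover thresholds chosen from the data.

**Proposition 3.1.** *Fix $\epsilon\in(0,1)$ and $\alpha>0$. In model (1), as $n\to\infty$,*
$$\inf_{\hat\beta\ \rm monotone}\mathcal R(\hat\beta,\mathcal M^=)=e^{-(\sqrt2+o(1))\,\alpha\sqrt{\log n}}.$$
*Moreover, there is a universal $c>0$ such that, for large $n$,*
$$\inf_{\hat\beta\ \rm monotone}\mathcal R(\hat\beta,\mathcal M)\ge\frac{c\,\epsilon}{\sqrt{\log n}}.$$

The proof is in the supplementary material. With a known contamination level, monotonicity lowers the power of $\log n$ in the exponent from $3/4$ to $1/2$. The resulting rate is attained by a corrected extreme quantile, an estimator used in [2] for a different contamination class. When only an upper bound on the level is known, monotone estimators are limited to logarithmic accuracy for every fixed $\alpha$, while the floor estimator keeps its rate.

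## 4 Conclusion

When non-negative contamination is added to normal noise, its minimum amplitude determines the leading term of the minimax exponent, and a fixed contamination level does not enter that term. Attaining this accuracy in the location model requires a non-monotone estimator.

Our results are asymptotic and assume a known noise variance. They do not assess performance at the sample sizes of actual recordings. We have no closed form for $c_*$, and we do not give a polynomial-time implementation of the regression estimator.

# Supplementary Material

Below, $\tau\in(0,1/4)$ is fixed while $n$ or $R$ tends to infinity, and is sent to zero afterwards. Constants $c,C,M$ may depend on $\tau$ and $\epsilon$. The use of bounded analytic functions to control statistical inverse problems has precedents; see [9].

## A The Obstacle Problem

We use two classical facts [1].

- **Fundamental convergence theorem.** The lower semicontinuous regularization of an infimum of non-negative superharmonic functions is superharmonic.
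- **Riesz decomposition.** A non-negative superharmonic function on $\mathbb H$ with greatest harmonic minorant zero has the form $\int\mathcal G(z,a)\,dm(a)$. Here $m$ is a positive measure and $\mathcal G(z,a)=\log|(z+\bar a)/(z-a)|$.

**Lemma A.1.** *The function $v$ is superharmonic and $q\le v\le1/2$. As $|z|\to\infty$ in $\mathbb H$, the ratio $v(z)/\operatorname{Re}(1/z)$ tends to a limit $A\in[5/(6\pi),5/16]$.*

*Proof.* Since $q$ is continuous, the regularization of $v$ still lies above $q$, so it equals $v$. The constant $1/2$ is a majorant of $q$. Poisson modification on discs where $q=0$, together with minimality, shows that $v$ is harmonic on $\mathbb H\cap\{|z|>1\}$.

Write $z=\sinh(\xi+i\eta)$ with $\xi>0$ and $|\eta|<\pi/2$. Then
$$1-|z|^2=\cos^2\eta-\sinh^2\xi\le(1-\sinh^2\xi)\cos\eta\le\tfrac54e^{-\xi}\cos\eta .$$
For the last step, $e^\xi(1-\sinh^2\xi)$ is maximized at $e^{2\xi}=1+2/\sqrt3$, where it equals $1.240\ldots$. It follows that
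$$v(z)\le\tfrac58\operatorname{Re}\big(\sqrt{z^2+1}-z\big). \tag{5}$$
So $w\mapsto v(1/w)$ is harmonic on the right half of the unit disc and tends to zero on the diameter. By Schwarz reflection it equals $(A+O(|w|))\operatorname{Re}w$ near 0, for some $A$. Inequality (5) gives $A\le5/16$.

For the lower bound, let $\Omega=\mathbb H\cap\{|z|>1/2\}$. By the minimum principle, $v$ dominates the bounded harmonic function on $\Omega$ with boundary values $q$. The map $z\mapsto z-1/(4z)$ takes $\Omega$ conformally onto $\mathbb H$, and takes the semicircle, where $q=3/8$, onto $[-i,i]$. The Poisson formula therefore gives
$$A\ge\frac1\pi\left[2\cdot\frac38+\int_{1/2}^1(1-y^2)\Big(1-\frac1{4y^2}\Big)dy\right]=\frac5{6\pi}.\qquad\square$$

**Lemma A.2.** *There are $T>0$ and a finite product $W(z)=\prod_j(z-a_j)/(z+\bar a_j)$, with $a_j\in\mathbb H$ and with real coefficients, such that $2\sum_j\operatorname{Re}a_j\le(A+\tau)T$ and*
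$$|W(\zeta+\tau)|\le\exp\left\{-\tfrac T2\big((1-2\tau)^2-|\zeta|^2\big)_+\right\},\qquad\operatorname{Re}\zeta\ge0 .$$

*Proof.* The superharmonic function $\min\{v(z),\operatorname{Re}z/(2\tau)\}$ equals $v$ when $\operatorname{Re}z\ge\tau$. It tends to zero on the imaginary axis and at infinity, so it is the potential of a measure $m$. Since $x\,\mathcal G(x,a)\to2\operatorname{Re}a$ as $x\to\infty$, Fatou's lemma gives $2\int\operatorname{Re}a\,dm\le A$.

On the compact set $Q=\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le1-2\tau\}$ we have
$$\int\mathcal G(\zeta+\tau,a)\,dm(a)\ge\frac{1-(|\zeta|+\tau)^2}2>\frac{(1-2\tau)^2-|\zeta|^2}2 .$$
Replace $\mathcal G$ by $\min(\mathcal G,k)$, and restrict $m$ to the $k$th set of a compact exhaustion of $\mathbb H$. The resulting integrals are continuous in $\zeta$ and increase to the left side. By compactness of $Q$, one of them already exceeds the right side throughout $Q$.

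The truncated kernel is uniformly continuous on the compact sets involved. We can therefore replace the restricted measure by a finitely supported one with rational weights, preserving the inequality and increasing $2\int\operatorname{Re}a\,dm$ by at most $\tau$. Restoring the full kernel also preserves the inequality, as does averaging the measure with its complex conjugate.

Write the result as $T^{-1}\sum_j\delta_{a_j}$. Its potential is $-T^{-1}\log|W|$, which proves the bound on $Q$. Elsewhere, use $|W|\le1$. $\square$

## B Proof of the Upper Bounds in Propositions 2.1 and 2.2

We will take $R$ of order $\sqrt L$, so that (2) reads
$$R\to\infty,\qquad\log R\ll\sqrt{\alpha R^3}\ll R^2. \tag{6}$$
In particular $R^{-3}\le\alpha=o(R)$ eventually, and $\alpha R=o(\sqrt{\alpha R^3})$.

**Lemma B.1.** *Assume (6). Let $\mu\in\mathcal M$, and let $\mu'$ be a probability measure on $[\Delta,\infty)$, where $0<\Delta\le1$. If*
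$$\sup_t\left|\sqrt{(\mu*\Phi)(t)}-\sqrt{(\mu'*\Phi)(t)}\right|\le e^{-R^2/2},$$
*then $\Delta\le\exp\{-(c_*-o(1))\sqrt{\alpha R^3}\}$, uniformly in $\mu$ and $\mu'$.*

*Proof.* Put $\nu=\mu-\mu'$ and $F(z)=\int e^{-zh}d\nu(h)$, so that $|F|\le2$ on $\mathbb H$. Both distribution functions are at most $\Phi$. Hence $|\nu*\Phi|\le2e^{-R^2/2}\sqrt\Phi$.

Integration by parts gives $e^{z^2/2}F(z)=z\int e^{-zt}(\nu*\Phi)(t)\,dt$. Also, for $x>0$,
$$\int e^{-xt}\sqrt{\Phi(t)}\,dt\le\frac1x+\int e^{-xt-t^2/4}dt=\frac1x+2\sqrt\pi\,e^{x^2}.$$
Consequently
$$|F(z)|\le10|z|\,e^{(|z|^2-R^2)/2},\qquad\operatorname{Re}z\ge1. \tag{7}$$

Now let $d\nu_1(h)=(\Delta-h)e^{-2h}d\nu(h)$. This measure is non-negative on $[0,\alpha)$, and its mass at 0 is at least $(1-\epsilon)\Delta$. Its Laplace transform is $F_1(z)=\Delta F(z+2)+F'(z+2)$. By (7) and Cauchy's estimate on discs of radius 1,
$$|F_1(z)|\le\min\left\{4,\ 20(|z|+3)e^{((|z|+3)^2-R^2)/2}\right\},\qquad z\in\mathbb H .$$
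Put $R_1=R-4$. For $|z|\le R_1$ we have $(|z|+3)^2-R^2\le|z|^2-R_1^2-2R+1$. So for large $R$, the function $-R_1^{-2}\log|F_1(R_1z)/4|$ is a non-negative superharmonic majorant of $q$, and is therefore at least $v$. Lemma A.1 then supplies an $M$ such that
$$|F_1(z)e^{B/z}|\le4\quad\text{on the line }\operatorname{Re}z=MR,\qquad B=(A-\tau)R_1^3 .$$

Define
$$K(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=MR}\frac{e^{tz+B/z}}{z^2}\,dz .$$
Then $K(t)=0$ for $t\le0$. For $t>0$,
$$K(t)=\sum_{j\ge0}\frac{B^jt^{j+1}}{j!(j+1)!}=\sqrt{t/B}\;I_1(2\sqrt{Bt})>0,$$
where $I_1$ is the modified Bessel function. The sign of $\nu_1$ on $[0,\alpha)$ and Fubini's theorem give
$$(1-\epsilon)\Delta K(\alpha)\le\int K(\alpha-h)\,d\nu_1(h)=\frac1{2\pi i}\int_{\operatorname{Re}z=MR}\frac{e^{\alpha z+B/z}F_1(z)}{z^2}\,dz\le\frac{2e^{\alpha MR}}{MR}.$$
Since $\log I_1(x)\sim x$, condition (6) implies $\log K(\alpha)\sim2\sqrt{\alpha B}$ and $\alpha MR=o(\sqrt{\alpha B})$. Letting $\tau\to0$ finishes the proof. $\square$

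The next lemma is a form of the Vapnik–Chervonenkis relative deviation inequality. We include the proof because our samples are not identically distributed.

**Lemma B.2.** *If $n>p$ and the $y_i$ are independent, then with probability at least $1-p/n$,*
$$\sup_{E\in\mathcal E}\left|\sqrt{N(E)}-\sqrt{\mathbb EN(E)}\right|\le\lambda .$$

*Proof.* For each $E$ with $\mathbb EN>0$, we have $\mathbb E(\sqrt N-\sqrt{\mathbb EN})^2\le\operatorname{Var}N/\mathbb EN\le1$. So the count $N'$ of an independent copy of the sample satisfies $|\sqrt{N'}-\sqrt{\mathbb EN}|\le2$ with probability at least $3/4$. This also holds when $\mathbb EN=0$. The failure probability is therefore at most
$$\tfrac43\,\mathbb P\left(\sup_E|\sqrt N-\sqrt{N'}|>\lambda-2\right).$$

Condition on the $2n$ points and swap each pair at random. The sum $N+N'$ is unchanged, and $N-N'$ is a sum of at most $N+N'$ independent signs. Since $|\sqrt N-\sqrt{N'}|\le|N-N'|/\sqrt{N+N'}$, Hoeffding's inequality bounds the probability for one set by $2e^{-(\lambda-2)^2/2}=2e^{-5p(L+2)}$.

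Each $E$ is an intersection of two sets drawn from classes of VC dimension at most $p+1$. By Sauer's lemma, $\mathcal E$ picks out at most $(2en/(p+1))^{2p+2}\le e^{4p(L+2)}$ subsets of the $2n$ points. The union bound gives $\frac83e^{-p(L+2)}\le p/n$. $\square$

**Location.** Work on the event of Lemma B.2, with $\mathbf x_i=1$. Then $\beta^*$ is feasible, so $\hat\beta_{\rm fl}\ge\beta^*$. Let $b>\beta^*$ be feasible. After translating by $-\beta^*$, Lemma B.1 applies with $\Delta=\min(1,b-\beta^*)$ and $e^{-R^2/2}=2\lambda/\sqrt n$. Here $R^2\sim L$, and the failure probability $1/n$ is negligible by (2). This proves the upper bound of Proposition 2.1.

**Regression.** On the event of Lemma B.2, $\beta^*$ is again feasible. Put
$$R^2=(1-2\tau)L,\qquad\Delta=e^{-(c_*-\tau)\sqrt{\alpha R^3}}.$$
For a feasible $b$, let $S=\{i:\langle\mathbf x_i,b-\beta^*\rangle\ge\Delta\}$. We claim that $|S|<ne^{-\tau L}$ for large $L$.

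Suppose otherwise. Let $\mu\in\mathcal M$ be the average of the $\mu_i$ over $S$. Translate each witness $\mu_i'$ by $-\langle\mathbf x_i,\beta^*\rangle$, and let $\mu'$ be the average of these translates over $S$. It is supported on $[\Delta,\infty)$. Using the sets $E$ with $a=b-\beta^*$, $s=\Delta$ and $a'=\beta^*$, we obtain
$$\sup_t\left|\sqrt{(\mu*\Phi)(t)}-\sqrt{(\mu'*\Phi)(t)}\right|\le\frac{2\lambda}{\sqrt{|S|}}\le C\sqrt L\,e^{-(1-\tau)L/2}\le e^{-R^2/2}.$$
This contradicts Lemma B.1 and proves the claim.

Thus every feasible $b$, including $\hat\beta_{\rm fl}$, satisfies $d_+(b,\beta^*)\le\Delta+e^{-\tau L}$. In particular, the objective that defines $\hat\beta_{\rm fl}$ is at most $\Delta+e^{-\tau L}$ at the feasible point $\beta^*$. It follows that $d_+(\beta^*,\hat\beta_{\rm fl})\le\Delta+e^{-\tau L}+p/n$.

Adding the failure probability, the risk is at most $2(\Delta+e^{-\tau L}+p/n)$. The first term dominates by (2). Letting $\tau\to0$ proves the upper bound of Proposition 2.2. $\square$

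## C Proof of the Lower Bounds in Propositions 2.1 and 2.2

We construct contaminations that conceal a whole interval of locations simultaneously. Matching many laws at once to obtain a regression lower bound is also the strategy of [3], for a different contamination class.

**Lemma C.1.** *Assume (6), and put $A_\tau=(1+\tau)(A+2\tau)/(1-2\tau)^3$. There are*
$$\Delta=\exp\left\{-(2\sqrt{A_\tau}+o(1))\sqrt{\alpha R^3}\right\}$$
*and measures $\mu_t\in\mathcal M^=$, $0\le t\le\Delta$, with the following property. The laws $P_t=\delta_t*\mu_t*\mathcal N(0,1)$ satisfy $\chi^2(P_t\|P_0)\le e^{-(1-o(1))R^2}$, uniformly in $t$.*

*Proof.* We identify densities with measures. We write $\|\cdot\|$ for total variation and $D$ for the distributional derivative.

*Step 1: a rational filter.* Take $W,T$ from Lemma A.2 and set
$$k=\left\lceil\frac{R^2}{(1-2\tau)^2T}\right\rceil,\quad s=\sqrt{kT},\quad B=(A+2\tau)s^3,\quad U(z)=W\Big(\tau+\frac{z+1}s\Big)^k .$$
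Lemma A.2 and the expansion $\log W(w)=-2\sum_j\operatorname{Re}a_j/w+O(|w|^{-2})$ give, for a sufficiently large $M$,
$$|U(z)|\le e^{-(R^2-|z+1|^2)_+/2}\qquad(\operatorname{Re}z\ge-1), \tag{8}$$
$$|\log U(z)|\le B/|z|\qquad(z\in\mathbb C,\ |z|\ge Ms). \tag{9}$$

The function $U$ is real rational, with $U(\infty)=1$ and all poles in $\operatorname{Re}z<-1$. So $U$ and $1/U$ are the Laplace transforms of $\delta_0+u$ and $\delta_0+\tilde u$, where $u,\tilde u$ are real, smooth on $[0,\infty)$ and zero on the negative axis. These two measures are inverses under convolution.

By (9), the coefficient of $z^{-j}$ in $U-1$ is at most $2B^j$ in modulus. In particular $|u(0)|\le2B$. The transforms of $u$ and $u'$ are $U-1$ and $z(U-1)-u(0)$. On the line $\operatorname{Re}z=-1$, both are bounded by $CB\min(1,B/|z|)$, by (8) and the coefficient bounds. Plancherel's theorem gives $\int_0^\infty e^{2t}(u^2+u'^2)\,dt\le CB^3$. By Cauchy–Schwarz,
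$$\|u\|+\|Du\|\le CB^{3/2}. \tag{10}$$

*Step 2: cancelling the filter across the gap.* Put
$$\alpha_1=(1+\tau)\alpha,\qquad r=\sqrt{B/\alpha_1},\qquad Z=e^{2\sqrt{\alpha_1B}}.$$
By (6), $Ms\le r\le CR^3$ eventually. We have $\tilde u(t)=\frac1{2\pi i}\oint_{|z|=r}e^{tz}U(z)^{-1}dz$, so (9) gives
$$|\tilde u(t)|\le rZ,\qquad|\tilde u'(t)|\le r^2Z\qquad(0\le t\le\alpha_1). \tag{11}$$
Let $\tilde u_1=\tilde u\,\mathbf 1_{[0,\alpha_1)}$, and define a right-continuous density $J$ by
$$\delta_0+J=(\delta_0+u)*(\delta_0+\tilde u_1).$$
Since $\tilde u_1$ agrees with $\tilde u$ before $\alpha_1$, the function $J$ vanishes on $(-\infty,\alpha_1)$. Also $DJ=Du+(\delta_0+u)*D\tilde u_1$. Thus (10) and (11) yield $\|DJ\|\le R^{C_0}Z$ for some constant $C_0$.

*Step 3: the contaminations.* Set $\Delta=\epsilon/(2R^{C_0}Z)$. By (6) it has the asserted size, and $\Delta\le\min(1,\tau\alpha)$ eventually.

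Let $\omega(h)=|DJ|((h-\Delta,h])$. This function vanishes for $h<\alpha_1$ and has integral at most $\epsilon/2$. It dominates $|J(h-t)-J(h)|$ for every $t\in[0,\Delta]$. Define
$$\Lambda_0=(1-\epsilon)\delta_0+\Big[\omega(h)+\Big(\epsilon-\int\omega\Big)e^{-(h-\alpha_1)}\mathbf 1_{h\ge\alpha_1}\Big]dh,$$
$$\Lambda_t=\Lambda_0+(1-\epsilon)(\delta_t-\delta_0)*(\delta_0+J).$$
Then $\Lambda_t$ is $(1-\epsilon)\delta_t$ plus a non-negative density of mass $\epsilon$ on $[\alpha_1,\infty)\subset[t+\alpha,\infty)$. Hence $\Lambda_t=\delta_t*\mu_t$ for some $\mu_t\in\mathcal M^=$.

*Step 4: the divergence.* Let $f_t=\Lambda_t*\phi$. By (6) and (11), the Laplace transform of $\Lambda_t-\Lambda_0$ has modulus at most $e^{o(R^2)}|U(z)|$ on $\operatorname{Re}z\ge-1$. For $-1\le x\le R$, splitting the integral at $|\eta|=R$ and using (8) gives
$$\int e^{-\eta^2/2}|U(x+i\eta)|\,d\eta\le4R\,e^{((x+1)^2-R^2)/2}.$$
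The two-sided Laplace transform of $\phi$ is $e^{z^2/2}$. Inverting along $\operatorname{Re}z=x$ therefore gives
$$|f_t(y)-f_0(y)|\le\exp\{xy+x^2-R^2/2+o(R^2)\}, \tag{12}$$
uniformly in $t$, $y$ and $x\in[-1,R]$.

We have $f_0\ge(1-\epsilon)\phi$ everywhere, and $f_0(y)\ge ce^{-y}$ for $y\ge\alpha_1$. Since $\alpha_1=o(R)$, it follows that $f_0(y)\ge e^{-y-o(R^2)}$ for all $y\ge0$. We bound $(f_t-f_0)^2/f_0$ on three ranges.

- For $y\ge0$, take $x=-1$ in (12). The ratio is at most $e^{-y-R^2+o(R^2)}$.
- For $-2R\le y<0$, take $x=-y/2$. The ratio is at most $e^{-R^2+o(R^2)}$.
- For $y<-2R$, both densities are at most $\phi(y)$. The ratio is at most $\phi(y)/(1-\epsilon)$.

Integrating proves the lemma. $\square$

**Completion of the lower bounds.** Apply the lemma with $R^2=(1+2\tau)L$. For large $L$, we then have $\mathrm{KL}(P_t\|P_0)\le e^{-(1+\tau)L}$.

Let the columns of $\mathbf O$ be an orthonormal basis of the column space of $\mathbf X$. Put $\varsigma=\Delta/L^2$, draw $\xi\sim\mathcal N(0,I_p)$, and define $\beta^*$ by
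$$\theta=\mathbf X\beta^*=\varsigma\sqrt{n/p}\;\mathbf O\xi .$$
Then $\theta_i\sim\mathcal N(0,\varsigma^2\ell_i)$, where the normalized leverages $\ell_i$ have average 1 and are at most $L^2$.

Given $\xi$, choose the contamination as follows.

- If $|\theta_i|\le\Delta/2$, take $h_i\sim\mu_{\theta_i+\Delta/2}$. Then $y_i+\Delta/2\sim P_{\theta_i+\Delta/2}$.
- Otherwise take $h_i\sim\mu_0$. By convexity, the law of $y_i+\Delta/2$ has divergence at most $(\theta_i+\Delta/2)^2/2\le2\theta_i^2$ from $P_0$.

The standard deviation of $\theta_i$ is at most $\Delta/L$, so $\mathbb E[\theta_i^2\mathbf 1_{|\theta_i|>\Delta/2}]\le Ce^{-L^2/16}$. Comparison with $P_0^{\otimes n}$ now bounds the mutual information:
$$I(\xi;y)\le n\big(e^{-(1+\tau)L}+Ce^{-L^2/16}\big)\le2pe^{-\tau L}.$$

For fixed $b$, the loss $d(b,\beta^*)$ is a $\varsigma/\sqrt p$-Lipschitz function of $\xi$. Under the prior it is thus sub-Gaussian with variance proxy $\varsigma^2/p$. Applying the Donsker–Varadhan inequality to each posterior and averaging, as in [10], we find that every estimator satisfies
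$$\mathbb E\,d(\hat\beta,\beta^*)\ge\inf_b\mathbb E\,d(b,\beta^*)-\varsigma\sqrt{2I(\xi;y)/p}.$$
By symmetry and unimodality of each $\theta_i$,
$$\inf_b\mathbb E\,d(b,\beta^*)\ge\frac1n\sum_i\mathbb E\min(1,|\theta_i|)\ge\frac{c\varsigma}n\sum_i\sqrt{\ell_i}\ge\frac{c\varsigma}L .$$
The Bayes risk is therefore at least $\varsigma(c/L-2e^{-\tau L/2})$, which exceeds $\Delta/L^4$ for large $L$. By (2), the factor $L^{-4}$ does not affect the leading exponent. Letting $\tau\to0$ proves the lower bound of Proposition 2.2.

When $p=1$ and $\mathbf x_i=1$, all the $\theta_i$ coincide. The chosen contamination laws then coincide too, so the construction lies in model (1). This proves the lower bound of Proposition 2.1. $\square$

## D Proof of Proposition 3.1

**Lower bounds.** Let $t=\sqrt{2\log n}\ge1$. Take $a=\alpha$ for the class $\mathcal M^=$, and $a=0$ for $\mathcal M$. Set
$$\Delta=\frac\epsilon t\,e^{-at-2-(a+2)^2/2}.$$
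The distribution functions
$$G_0(y)=(1-\epsilon)\Phi(y)+\epsilon\Phi(y-\alpha-2),\qquad G_1(y)=(1-\epsilon)\Phi(y-\Delta)+\epsilon\Phi(y-\Delta-a)$$
belong to the relevant model, with locations 0 and $\Delta$. For $y\ge-t$ and $0\le h'\le h\le a+2/t$, we have
$$\frac{\phi(y-h)}{\phi(y-h')}\ge e^{-ht-h^2/2}\ge\frac{t\Delta}\epsilon .$$
Since $\Delta\le1/t$, it follows for $y\ge-t$ that
$$G_1(y)-G_0(y)\ge\epsilon\int_{a+1/t}^{a+2/t}\phi(y-h)\,dh-\int_0^\Delta\phi(y-h')\,dh'\ge0 .$$

Couple samples $y^0$ and $y^1$ from the two laws by applying their quantile functions to the same uniform variables. With probability at least $1-n\Phi(-t)\to1$, all $y_i^0\ge-t$, and then $y_i^1\le y_i^0$ for every $i$. On that event a monotone estimator satisfies $\hat\beta(y^1)\le\hat\beta(y^0)$, so its two truncated errors sum to at least $\Delta$. Its risk is at least $(1/2-o(1))\Delta$, which gives both lower bounds.

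**Upper bound.** Now put
$$t=(1-\tau)\sqrt{2\log n},\qquad m=n(1-\epsilon)\Phi(-t),\qquad\Delta=e^{-\alpha t}.$$
For large $n$ we have $m\ge n^\tau$. Take the corrected order statistic $\hat\beta=y_{(\lceil m\rceil)}+t$, which is monotone.

By equivariance, assume $\beta^*=0$. Let $G=\mu*\Phi$ with $\mu\in\mathcal M^=$. The inequality $\Phi(y-a)\le e^{ay}\Phi(y)$, valid for $a\ge0$, gives for large $n$
$$nG(-t-\Delta)\le me^{-\Delta t}\Big(1+\frac{\epsilon\Delta}{1-\epsilon}\Big)\le(1-\Delta)m,$$
$$nG(-t+\Delta)\ge me^{\Delta(t-\Delta)}\ge(1+\Delta)m .$$
Chebyshev's inequality for the counts $N(-t\pm\Delta)$ yields
$$\mathbb P(|\hat\beta|>\Delta)=O\big(1/(m\Delta^2)\big)=o(\Delta).$$
The risk is thus at most $(1+o(1))e^{-\alpha t}$. Letting $\tau\to0$ completes the proof. $\square$
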